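# The Price of Out-of-Sample Transport in Stable Causal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stable Transport Estimator of Xu, Wang and Nguyen (2026) replaces propensity weights by an optimal transport map. In its implementation, the map is fitted on $n$ controls and $m$ treated units and extended by nearest neighbours. This extension implicitly reweights the treated sample, and we determine by how much. For absolutely continuous covariates in dimension $d\ge2$ and $m\ge n\ge\gamma_d$, the worst-case expected weight is $\gamma_d+\log(2+\min\{m/n,n\})$ up to universal constants, where $\gamma_d$ is the strict kissing number. The logarithm comes from a planar design in which the optimal plan finds an accidental hole in the control sample. For $d\ge2$, we show that plan-integrated imputation is consistent for all such covariate laws with finite second moments and all integrable outcome regressions if and only if $m/n$ stays bounded. For equal arm sizes and bi-Lipschitz Brenier maps, we remove the logarithmic factor from the known risk bounds for the nearest-neighbour map. In that setting, with $d\ge3$ and control densities bounded above and below on a cube, the worst-case bias of the causal estimator has exact order $n^{-1/d}$.

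## 1 Introduction

Estimating the average treatment effect on the treated requires the mean of the control regression $h$ under the treated covariate law $Q$. Inverse propensity weighting obtains this mean from the control law $P$ through the ratio $dQ/dP$, which is large when overlap is poor. The Stable Transport Estimator (STE) of Xu, Wang and Nguyen (2026) averages $h\circ T$ over controls, where $T$ is the optimal map from $P$ to $Q$. With $T$ known, its variance involves only moments under $Q$.

Their experiments estimate $T$ by solving the empirical transport problem and extending the solution by nearest neighbours. Their central limit theorem does not cover this map, and they leave open whether its bias can be negligible at the root-$n$ scale. We ask how much of the stability of the known map survives this step.

**Two ways to overweight a unit.** A new control inherits the treated partners of its nearest training control. A treated unit is therefore weighted by the Voronoi masses of the controls matched to it. This weight can be large for a geometric reason: in high dimension, one control can be the nearest neighbour of exponentially many locations. It can also be large through selection. Some Voronoi cells have mass of order $(\log n)/n$ by chance, and the plan might assign a prescribed part of the treated population to exactly those cells.

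**Why the classical argument does not apply.** Stone's lemma controls the first effect in nearest-neighbour regression, where each label is attached to its own observation. A transport partner depends on the whole sample, including the gaps that create large cells. Bounding every cell by the largest one avoids this dependence but loses a factor $\log n$. We show that selection does occur and that its strength is set by the ratio of the arm sizes.

**Contributions.** Both covariate laws are absolutely continuous with finite second moments throughout.

*(i) Implicit weights:* For $d\ge2$ and $m\ge n\ge\gamma_d$, we find the worst-case expected weight up to universal constants (Theorem 3.3).

*(ii) Consistency:* The nearest-neighbour map is $L_2$ consistent with no further assumption when $m/n$ is bounded. If $d\ge2$ and $m/n$ is unbounded, we construct a fixed design and an integrable regression for which plan-integrated imputation is inconsistent (Theorem 3.4). Additional treated observations can therefore destroy consistency.

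*(iii) Generalization:* For $m=n$ and bi-Lipschitz maps, the out-of-sample risk is at most a constant times the squared Wasserstein error of the empirical measure (Theorem 4.1).

*(iv) Bias:* For $m=n$ and $d\ge3$, the worst-case bias over a regular class is of the same order $n^{-1/d}$ as the error of the map (Theorem 4.2).

### 1.1 Related Work

**Nearest-neighbour transport maps.** Manole et al. (2024) analysed this estimator for bi-Lipschitz maps and obtained the minimax rate of Hütter and Rigollet (2021) up to logarithms. The best bound known to us, due to Balakrishnan and Manole (2025), weakens their assumptions and loses one factor $\log n$. Both works allow unequal sample sizes. Pooladian, Divol and Niles-Weed (2023) give a lower bound for this estimator when the map is discontinuous.

**Consistency and limit laws.** De Lara, González-Sanz and Loubes (2021), Segers (2022), and Cazelles, Pauwels and Portales (2026) prove convergence for monotone extensions of the empirical plan. Kono (2026) proves central limit theorems for functionals of the map in dimensions two and three, with a known source and smooth densities.

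**Nearest neighbours and assignments.** We use the symmetrization argument of Stone (1977). Moments of Voronoi masses were studied by Devroye et al. (2017), and the slowly vanishing bias of nearest-neighbour matching by Abadie and Imbens (2006). Lemma A.1 is a comparison result in the tradition of Shapley (1962). The fact that leave-one-out optimal matchings form a tree is known (Sturmfels and Zelevinsky, 1993; Caracciolo, Sicuro and Sportiello, 2026).

**Our work.** We use this combinatorial structure to bound the dependence between the plan and the Voronoi masses. The planar construction shows that the resulting bound has the right order.

### 1.2 Organization

Section 2 defines the implicit weights. Section 3 determines their worst-case size and the threshold for consistency. Section 4 gives exact rates for equal arm sizes, and Section 5 concludes. Proofs are in Appendix A.

## 2 From Transport Plans to Implicit Weights

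### 2.1 The Nearest-Neighbour Extension

**Assumption 2.1.** The laws $P$ and $Q$ on $\mathbb R^d$ are absolutely continuous with finite second moments. The training samples $X_1,\dots,X_n\sim P$ and $Z_1,\dots,Z_m\sim Q$ are i.i.d. and independent of each other.

This assumption is in force throughout. We take $h$ to be known, so that only the effect of the map is measured.

Let $T$ be the Brenier map from $P$ to $Q$. Let $\hat\pi=(\hat\pi_{ij})$ be the quadratic optimal plan between the empirical measures $\mathbb P_n$ and $\mathbb Q_m$. Almost surely, no cycle of control–treated pairs has alternating cost zero. Every transport problem on the sample points then has a unique solution, whatever the masses. Ties between distances also have probability zero.

Write $i(x)$ for the index of the training control nearest to $x$. The nearest-neighbour map is
$$\hat T(x)=\sum_j n\hat\pi_{i(x)j}Z_j .$$
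At an evaluation control $x$, the STE imputes $h(\hat T(x))$. Its *plan-integrated* version imputes $\sum_j n\hat\pi_{i(x)j}h(Z_j)$. The two agree when $m=n$ or when $h$ is affine.

### 2.2 Nearest-Neighbour Transport as a Change of Measure

Let $w_i=P\{x:i(x)=i\}$. Given the training data, the plan-integrated imputation has mean $\hat Qh$, where
$$\hat Q=\frac1m\sum_{j=1}^m W_j\delta_{Z_j},\qquad W_j=\sum_{i=1}^n(m\hat\pi_{ij})(nw_i).$$
Thus $W_j$ is an average of the numbers $nw_i$ over the partners of $Z_j$. The mean measure $\mathbb E\hat Q$ has density $z\mapsto\mathbb E[W_1\mid Z_1=z]$ with respect to $Q$.

**Definition 2.1 (Inflation factor).** Let $\Lambda_d(n,m)$ be the smallest constant such that
$$\mathbb E\,\hat Qf\le\Lambda_d(n,m)\,Qf$$
for all $P,Q$ and all measurable $f\ge0$.

Taking $f=(h-Qh)^2$ bounds the expected conditional variance of a plan-integrated imputation by $\Lambda_d(n,m)\operatorname{Var}_Q(h)$. For $m=n$, this is the control-arm variance term in Proposition 4.1 of Xu, Wang and Nguyen (2026).

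Let $\gamma_d$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise angles all exceed $60^\circ$. This *strict kissing number* equals $5$ for $d=2$ and grows exponentially in $d$.

### 2.3 Examples: The Line and a Hub

**Example (The line).** For $d=1$ the plan depends only on ranks. The cell of an order statistic lies between its two neighbours, so its expected mass is at most $2/(n+1)$. Hence $\Lambda_1(n,m)\le2$.

**Example (A hub).** Let $d\ge2$ and $m\ge n\ge\gamma_d$. Choose a unit vector $e$ and $q=\lceil\gamma_d/2\rceil$ unit vectors $u_a$ with $u_a\cdot e<0$ and pairwise distances greater than one. Let $P$ put mass $1/n$ at each of $0,u_1,\dots,u_q$ and the rest at $-3e$. Let $Q$ put mass $1/m$ at $e$ and the rest at $0$.

Suppose exactly one control is at $0$ and exactly one treated unit is at $e$. The plan serves that treated unit entirely from that control, whose Voronoi cell contains every unsampled $u_a$. Therefore
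$$\frac{\mathbb E\hat Q\{e\}}{Q\{e\}}\ge q\Big(1-\frac1m\Big)^{m-1}\Big(1-\frac2n\Big)^{n-1}\ge\frac{\gamma_d}{50}.$$
Now spread each atom over a ball and let the radius tend to zero. The distance comparisons are strict and limits of optimal plans are optimal, so
$$\Lambda_d(n,m)\ge\gamma_d/50.\tag{2.1}$$

## 3 Theoretical Properties of the Implicit Weights

### 3.1 The Worst-Case Inflation Factor

Write $k=\min\{m/n,n\}$. We begin with an upper bound.

**Proposition 3.1 (Moments of the weights).** For all integers $d,n,m,\ell\ge1$ and every $j$, almost surely
$$\mathbb E[W_j^\ell\mid Z_1,\dots,Z_m]\le(1+\ell k)\,\gamma_d(\gamma_d+1)\cdots(\gamma_d+\ell-1).$$
In particular, $\Lambda_d(n,n)\le2\gamma_d$.

The factor $1+\ell k$ measures how many controls a treated unit can effectively choose among. The next result shows that the plan can use this choice to find a large cell.

**Proposition 3.2 (A design that finds holes).** There is a universal $G_0$ with the following property. Let $d\ge2$, let $G\ge G_0$ be an integer, and let $n\ge G^{13}$ and $m\ge G^{13}n$. Then there are laws $P,Q$, with densities bounded above and below on a common ball, and a set $D$ with $Q(D)>0$, such that
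$$\Pr\Big\{\hat Q(D)\ge\tfrac18(\log G)\,Q(D)\Big\}\ge\tfrac15 .$$
The laws and their density bounds depend on $(d,G,n,m)$.

The design places $G$ *sensors* along a nearly flat concave curve. Each expects $\log G$ controls, so about one sensor is empty. Each is followed by a sparse block of isolated controls, which have a little spare capacity. Units in $D$ prefer the leftmost available control. An empty sensor releases treated mass that fills all spare capacity to its left. The units in $D$ then go to the first control to its right, whose cell contains the empty sensor.

**Theorem 3.3 (Exact order of the inflation factor).** There is a universal $c>0$ such that, for all $d\ge2$ and $m\ge n\ge\gamma_d$,
$$c\,\{\gamma_d+\log(2+k)\}\le\Lambda_d(n,m)\le4\,\{\gamma_d+\log(2+k)\}.$$
The upper bound holds for all $d,n,m$.

Let $r=m/(m+n)$ be the treated fraction. For $\gamma_d\le n\le m\le n^2$ the inflation factor is of order $\gamma_d+\log\{1/(1-r)\}$. The upper bound does not involve $dQ/dP$, which supports the motivation for the STE. The lower bound shows that dependence on the dimension and on the marginal propensity cannot be removed.

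**Remark (The barycentric map).** For $d\ge3$ the logarithm also appears for the STE itself. In Appendix A.2, give the point $y$ third coordinate one. No inner product with a control atom changes. For $h(z)=z_3$ and a small enough smoothing parameter, we get $\mathbb E\,P(h\circ\hat T)=\mathbb E\hat Qh\ge c(\log G)\,Q|h|$.

### 3.2 The Threshold for Universal Consistency

**Theorem 3.4 (Universal consistency).** Let $m=m_n\to\infty$.

(a) Suppose $m_n/n$ is bounded or $d=1$. For all $P,Q$, all $1\le p<\infty$ and all $h\in L_p(Q)$,
$$\mathbb E\int\sum_j n\hat\pi_{i(x)j}\,|h(Z_j)-h(T(x))|^p\,dP(x)\to0.$$
In particular, $\mathbb E\|\hat T-T\|_{L_2(P)}^2\to0$, and $\mathbb E|\hat Qh-Qh|\to0$ for every $h\in L_1(Q)$.

(b) Suppose $m_n/n$ is unbounded and $d\ge2$. There are fixed, compactly supported, mutually absolutely continuous $P,Q$ and a nonnegative $h\in L_1(Q)$ such that $\hat Qh$ is not bounded in probability.

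Part (a) supplies the $L_2$ convergence of the map that Xu, Wang and Nguyen (2026) assume for consistency. It needs no regularity of $T$, the densities or the supports. In part (b), discarding all but $n$ treated units from the transport problem would restore consistency.

**Remark (Scope of the counterexample).** Part (b) concerns plan-integrated imputation at the borderline of integrability. If $h\in L_p(Q)$ for some $p>1$, then $\hat Qh$ is consistent for every $m_n\to\infty$. In that case Hölder's inequality and (A.1) can replace the inflation factor in the proof of (a).

## 4 Exact Rates under Equal Arm Sizes

In this section $m=n$, which can be arranged by subsampling the larger training arm.

**Assumption 4.1 (Bi-Lipschitz map).** We have $T=\nabla\varphi$, where $\varphi:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient.

### 4.1 Generalization without Logarithms

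**Theorem 4.1 (Risk of the nearest-neighbour map).** Under Assumption 4.1, for all $d$ and all $m=n$,
$$\mathbb E\|\hat T-T\|_{L_2(P)}^2\le38\,\gamma_d\,(\beta/\alpha)^3\,\mathbb E\,\mathsf W_2^2(\mathbb Q_n,Q),$$
where $\mathsf W_2$ is the quadratic Wasserstein distance.

We use the known estimate
$$\mathbb E\,\mathsf W_2^2(\mathbb P_n,P)\le Cn^{-2/d}.\tag{4.1}$$
It holds for every law on $[0,1]^d$ when $d\ge5$, with $C=C(d)$ (Fournier and Guillin, 2015). It holds for $d\ge3$ when $P$ has a density between $1/L$ and $L$ on the cube, with $C=C(d,L)$ (Manole et al., 2024). Since $T$ is Lipschitz, Theorem 4.1 gives risk $O(n^{-2/d})$ in both cases. This is the order of the minimax lower bound of Hütter and Rigollet (2021).

### 4.2 The Worst-Case Bias

Under sample splitting, the conditional bias of the STE is $-B_n$, where $B_n=P(h\circ\hat T)-Qh$. Xu, Wang and Nguyen (2026) point out that cancellation may make $B_n$ much smaller than the error of the map. In the worst case it does not.

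Let $\mathcal M_L$ be the set of triples $(P,Q,h)$ such that $P$ has a density between $1/L$ and $L$ on $[0,1]^d$, Assumption 4.1 holds with $1/L\le\alpha\le\beta\le L$, and $h$ is 1-Lipschitz.

**Theorem 4.2 (Exact order of the bias).** Let $d\ge3$, $m=n$ and $L\ge L_0(d)$. There are $c,C>0$, depending only on $d$ and $L$, such that for all large $n$,
$$cn^{-1/d}\le\sup_{\mathcal M_L}|\mathbb EB_n|\le\sup_{\mathcal M_L}(\mathbb EB_n^2)^{1/2}\le Cn^{-1/d}.$$
The lower bound holds along designs, depending on $n$, in which $h$ and $T$ are linear and $dQ/dP$ is bounded uniformly in $n$.

By the Paley–Zygmund inequality, along these designs $|B_n|\ge cn^{-1/d}/2$ with probability bounded away from zero. No root-$n$ central limit theorem centred at the treatment effect can therefore hold uniformly over $\mathcal M_L$ for the sample-split STE with this map.

## 5 Discussion

Nearest-neighbour transport controls moments without any overlap condition. Its worst-case cost is a factor exponential in the dimension plus the logarithm of the imbalance between the arms. With equal arms and regular designs in dimension at least three, the map attains the minimax rate, and integrating it against the outcome regression does not improve the worst-case order.

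Three questions remain. We have not proved Theorem 4.1 for unequal arm sizes. We do not know whether barycentric averaging makes $\hat T$ universally $L_2$ consistent when $m/n$ is unbounded. Finally, Theorem 4.2 does not exclude a central limit theorem at a fixed smooth design.

## Appendix A: Proof Details

We write $\gamma=\gamma_d$. In *control units*, each control has mass $1$ and each treated unit has mass $n/m$.

### A.1 Moments of the Weights

Take $n+\ell$ controls. For a set $S$ of $\ell$ of them, let $\pi^S$ be the optimal plan, in control units, after $S$ is deleted. Set $\pi^S_{ij}=0$ for $i\in S$.

**Lemma A.1 (Possible partners).** For every $j$, we have $\sum_i\max_S\pi^S_{ij}\le n/m+\ell$.

*Proof.* Let $\pi^*$ be the optimal plan that uses all $n+\ell$ controls, with the mass of $Z_j$ raised to $n/m+\ell$. It suffices to show $\pi^S_{ij}\le\pi^*_{ij}$.

Put $F=\pi^*-\pi^S$. Draw an arc $i\to j'$ when $F_{ij'}>0$ and an arc $j'\to i$ when $F_{ij'}<0$. Suppose there were a directed cycle, with signed incidence matrix $\Gamma$. Then $\pi^S+\epsilon\Gamma$ and $\pi^*-\epsilon\Gamma$ would be feasible for small $\epsilon>0$. Optimality of both plans would force $\Gamma$ to have cost zero, contradicting uniqueness.

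Every vertex other than $j$ has nonnegative net outflow, so it has an outgoing arc whenever it has an incoming one. An arc leaving $j$ could therefore be continued into a cycle. Hence $F_{ij}\ge0$ for all $i$. ∎

Say that $S$ *attaches* to $i\notin S$ if, for every member of $S$, the nearest control outside $S$ is $X_i$.

**Lemma A.2 (Attached sets).** At most $\binom{\ell+\gamma-1}{\ell}$ sets of size $\ell$ attach to a given $i$.

*Proof.* Put $X_i=0$ and let $S$ attach to $i$. Scan the other controls by increasing norm, maintaining a list of kept points. Skip $x$ if $|x-x'|<|x|$ for some kept $x'$. Otherwise, write $1$ if $x\in S$, and write $0$ and keep $x$ if $x\notin S$. Stop after $\ell$ ones.

Kept points lie outside $S$, so no member of $S$ is skipped. The word therefore determines $S$. An unskipped $x$ and an earlier kept $x'$ satisfy $|x-x'|\ge|x|>|x'|$, so their angle exceeds $60^\circ$. Applying this to the kept points together with the last point shows that the word has at most $\gamma-1$ zeros. The number of such words ending in $1$ is $\sum_{a=0}^{\gamma-1}\binom{\ell-1+a}{a}=\binom{\ell+\gamma-1}{\ell}$. ∎

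**Proof of Proposition 3.1.** Condition on the treated sample and write $\gamma^{(\ell)}=\gamma(\gamma+1)\cdots(\gamma+\ell-1)$. The number $w_i^\ell$ is the conditional probability that $\ell$ fresh controls attach to $i$. Exchangeability and the two lemmas give
$$\mathbb E\sum_i n\hat\pi_{ij}w_i^\ell=\binom{n+\ell}{\ell}^{-1}\mathbb E\sum_i\sum_{S\text{ attaches to }i}\pi^S_{ij}\le\frac{(n/m+\ell)\,\gamma^{(\ell)}}{(n+1)\cdots(n+\ell)}.$$
By Jensen's inequality, $W_j^\ell\le\sum_i m\hat\pi_{ij}(nw_i)^\ell$. Hence $\mathbb EW_j^\ell\le(1+\ell m/n)\gamma^{(\ell)}$.

The same computation with $\pi^S_{ij}$ replaced by $1$ has $n+\ell$ in place of $n/m+\ell$, and gives
$$\mathbb E(nw_1)^\ell\le\gamma^{(\ell)}.\tag{A.1}$$
Since $W_j^\ell\le\sum_i(nw_i)^\ell$, we also have $\mathbb EW_j^\ell\le n\gamma^{(\ell)}$. The two bounds together prove the claim. ∎

### A.2 The Planar Design

We prove Proposition 3.2. For later use, both arms are given total probability $s\in(0,1]$, with $s^2n\ge G^{13}$ and $m\ge G^{13}n$. The proposition is the case $s=1$.

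**Step 1: the points.** Let $N=G(G^2+1)$. For $g=1,\dots,G$, let block $g$ consist of $G^2+1$ equally spaced numbers spanning $[(3g-1)/(6G),\,3g/(6G)]$. List all these numbers as $\theta_1<\dots<\theta_N$, and set $\theta_0=0$. The first index of block $g$ is its *sensor* $a_g$. The other indices of the block are *thin*. In the plane of the first two coordinates, put
$$p_i=(\theta_i,-\theta_i^M),\qquad u_i=(M\theta_i^{M-1},1).$$
Since $u_i\cdot p_j=\theta_j(M\theta_i^{M-1}-\theta_j^{M-1})$, we can take $M$ so large that $2^{-M}<1/(6G)$ and, for $i\ge1$,
$$u_i\cdot p_j>0\quad(1\le j\le i),\qquad u_i\cdot p_j<0\quad(j>i).\tag{A.2}$$
By strict concavity, $j\mapsto u_i\cdot p_j$ has its unique maximum at $j=i$.

Let $\varepsilon>0$ be small in terms of $G$ and $M$. Set $\eta=\varepsilon^{2G+2}$ and $\delta=1/(24G)$. Put $\mu_i=\varepsilon$ for thin $i$, and $\mu_{a_g}=\varepsilon^{2g+1}$. The *light* points and their nominal masses, in control units, are as follows.

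| Arm | Point | Nominal mass |
|---|---|---|
| control | $p_i$, $i$ a sensor | $\log G$ |
| control | $p_i$, $i$ thin | $G^{-2}$ |
| treated | $z_i=(1-\mu_i)u_i$, $i$ a sensor | $2G$ |
| treated | $z_i=(1-\mu_i)u_i$, $i$ thin | $1-2\delta$ |
| treated | $v_g=\varepsilon^{2g}u_{a_g}$ | $1/2$ |
| treated | $y=(-\eta,0)$ | $\delta/2$ |

The *heavy* control points are $o_{-1}=(0,-1)$, $o_0=(0,\eta)$ and $o_i=p_i+(0,1)$ for $1\le i\le N$. The heavy treated points are $b_0=(-1,-1)$, $b_{N+1}=2u_N$ and, for $1\le i\le N$, the vector $b_i$ orthogonal to $p_i-p_{i-1}$ with second coordinate one. Arrange the heavy points in the path
$$o_{-1},\ b_0,\ o_0,\ b_1,\ o_1,\ \dots,\ b_N,\ o_N,\ b_{N+1},$$
which has $2N+3$ edges. Let $H=sn/(2N+3)$. All points have norm less than $3$.

**Step 2: good configurations.** Call an assignment of masses to these points, with equal totals in the two arms, *good* if:

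1. Exactly one sensor $p_{a_g}$ is empty, and the other sensors have masses in $[1,G]$.
2. Each thin $p_i$ has mass $0$ or $1$. At most $2G$ are occupied, including at least one in block $g$.
3. Each light treated point is within $\delta/4$ of its nominal mass.
4. Each heavy point has mass within $H/(10N)$ of $H$ times its degree in the path.

For a good configuration, let $i^*$ be the first occupied index after $a_g$. The next two steps show that every optimal plan couples all of $y$ to $p_{i^*}$.

**Step 3: dual prices.** Set $\psi(o_{-1})=1+2\eta$, $\psi(o_0)=\eta$ and $\psi(o_i)=1$ for $i\ge1$. At occupied light points, set
$$\psi(p_i)=\begin{cases}\mu_i,& i\text{ a sensor},\\ v_g\cdot(p_i-o_0)+\eta,& i\text{ thin},\ i<a_g,\\ 0,& i\text{ thin},\ i>a_g.\end{cases}$$
By (A.2), the middle prices are positive and of order $\varepsilon^{2g}$. So every $\psi(p_i)$ is $O(\varepsilon^2)$ and is either zero or larger than $\eta$.

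A treated point $z$ assigns the value $z\cdot x-\psi(x)$ to each occupied control point $x$. For small $\varepsilon$, its maximizers are as follows.

- For $b_i$ with $1\le i\le N$, the value of $o_j$ is $b_i\cdot p_j$ for $j\ge0$. The value of $p_j$ is lower by $\psi(p_j)$, and that of $o_{-1}$ is negative. By concavity, $o_{i-1}$ and $o_i$ are maximizers, and so is $p_i$ if its price is zero.
- For $b_0$, both $o_{-1}$ and $o_0$ have value $-2\eta$, and all other values are below a negative constant. For $b_{N+1}$, the maximizer is $o_N$.
- For $z_i$, the values of $p_j$ and of $o_j$, $j\ge0$, tend to $u_i\cdot p_j$ as $\varepsilon\to0$, and the value of $o_{-1}$ is negative. So only $p_i$ and $o_i$ compete, with values $z_i\cdot p_i-\psi(p_i)$ and $z_i\cdot p_i-\mu_i$. An occupied thin $p_i$ wins, an occupied sensor ties with $o_i$, and $o_i$ wins if $p_i$ is empty.
- For $v_f$ with $f\ne g$, the sensor $p_{a_f}$ has value $\varepsilon^{2f}(u_{a_f}\cdot p_{a_f}-\varepsilon)$. Any other $p_j$ has value at most $\varepsilon^{2f}u_{a_f}\cdot p_j$, and heavy points have negative values. So $p_{a_f}$ wins.
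- For $v_g$, the point $o_0$ and the occupied thin points before $a_g$ share a value in $(-\eta,0)$. Earlier sensors have values at most $O(\varepsilon^{2g})-\varepsilon^{2g-1}$. Later light points have values at most $-c\varepsilon^{2g}$ by (A.2). The other heavy points have values near $-1$. So the shared value is maximal.
- For $y$, a point $p_i$ of price zero has value $-\eta\theta_i\ge-\eta/2$, and every other point has value at most $-\eta$. So $p_{i^*}$ is the unique maximizer. It wins by a margin $\zeta>0$ that can be chosen independently of the configuration.

**Step 4: a plan supported on maximizers.** Couple each thin $z_i$ to $p_i$ if that point is occupied, and to $o_i$ otherwise. Each occupied thin point now has spare mass between $\delta$ and $3\delta$. Couple $y$, whose mass is below $\delta$, to $p_{i^*}$.

Fill the spare mass before $a_g$ from $v_g$. This uses at most $6G\delta=1/4$, and the rest of $v_g$ goes to $o_0$. Fill the spare mass at each later thin $p_i$ from $b_i$. For $f\ne g$, couple $v_f$ to $p_{a_f}$ and fill the rest of that sensor from $z_{a_f}$. For every $f$, couple what remains of $z_{a_f}$ to $o_{a_f}$.

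All light points are now served. This has used at most $4N$ of heavy mass, because the total light mass is at most $4N$. The remaining heavy masses have equal totals, so they determine unique signed flows on the edges of the path. Each flow is an alternating sum of these masses. By condition 4 it is at least
$$H-(2N+4)\frac{H}{10N}-4N,$$
which is positive for large $G$. The plan is therefore feasible.

By linear programming duality, this plan maximizes $\int x\cdot z$ and $\psi$ is dual optimal. Consequently, any plan whose objective is within $\epsilon$ of the maximum couples at most $\epsilon/\zeta$ of the mass of $y$ to points other than $p_{i^*}$.

**Step 5: the laws.** Give each light point probability equal to its nominal mass divided by $n$. In each arm, spread probability $\rho$ uniformly over the ball of radius $3$ in $\mathbb R^d$. Share the remainder of $s$ among the heavy points in proportion to their degrees. Finally, replace every atom by the uniform law on a ball of radius $\rho$. Let $D$ be the ball around $y$. The parameter $\rho$ is chosen last and as small as needed. In particular, $Q(D)\le\delta/n$.

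Suppose that the diffuse component is not sampled and that the sample masses of the small balls form a good configuration. Moving points to the centres of their balls changes each inner product by at most $7\rho$. The optimal plan, aggregated over balls, is thus within $14\rho n$ of optimal for the atomic problem. For small $\rho$, Step 4 shows that at least $\delta/8$ control units of $D$ are coupled to the single control near $p_{i^*}$.

Among occupied points, $p_{i^*}$ is strictly nearest to $p_{a_g}$. Indeed, both coordinates are monotone along the curve, a block has diameter below $1/(3G)$, and control points outside the block are at distance at least $1/(3G)$. The cell of that single control therefore contains the ball of the empty sensor, which has probability at least $(\log G)/n$. Hence
$$\hat Q(D)\ge(\log G)\frac{\delta}{8n}\ge\tfrac18(\log G)\,Q(D).\tag{A.3}$$

**Step 6: the probability of a good configuration.** Let $G\to\infty$. The number of empty sensors has $q$-th factorial moment
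$$G(G-1)\cdots(G-q+1)\Big(1-\frac{q\log G}{n}\Big)^n\to1.$$
So exactly one sensor is empty with probability $e^{-1}+o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ all sensors hold at most $G$ controls and the thin points hold at most $2G$ in total. Some thin point holds two controls with probability at most $G^3G^{-4}$. Given sensor counts satisfying condition 1, the number of thin controls in block $g$ is binomial with mean $1+o(1)$. It is positive with probability $1-e^{-1}+o(1)$.

The variances of the light treated masses sum to at most $4Nn/m$, so condition 3 fails with probability $O(G^5n/m)$. The heavy masses have means within $4N$ of their targets and total variance at most $2n$. So condition 4, even with half the tolerance, fails with probability $O(G^{12}/(s^2n))$. The diffuse component is sampled with probability at most $(n+m)\rho$.

All conditions hold with probability at least $e^{-1}(1-e^{-1})-o(1)$, which exceeds $1/5$ for large $G$. This proves Proposition 3.2. ∎

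**Proof of Theorem 3.3.** Take $\ell=\lceil\log(2+k)\rceil$ in Proposition 3.1. Then
$$\mathbb E[W_j\mid Z_1,\dots,Z_m]\le\{\ell(1+k)\}^{1/\ell}(\gamma+\ell-1)\le e^{1+1/e}\{\gamma+\log(2+k)\},$$
and $e^{1+1/e}<4$. For the lower bound, Proposition 3.2 with $G=\lfloor k^{1/13}\rfloor$ gives $\Lambda_d(n,m)\ge(\log G)/40$ whenever $G\ge G_0$. Combine this with (2.1), which also covers the case $G<G_0$. ∎

### A.3 Universal Consistency

**Proof of Theorem 3.4(a).** The factors $\Lambda_d(n,m_n)$ are bounded and $T_\sharp P=Q$. By approximation in $L_p(Q)$, we may therefore assume that $h$ is bounded and continuous. It then suffices to treat $p=1$.

Choose a bounded continuous $f$ with $\|f-h\circ T\|_{L_2(P)}\le\epsilon$. The quantity in the theorem is at most
$$\mathbb E\sum_{i,j}nw_i\hat\pi_{ij}|h(Z_j)-f(X_i)|+\mathbb E\int|f(X_{i(x)})-f(x)|\,dP(x)+\epsilon.$$
The middle term tends to zero because $X_{i(x)}\to x$ almost surely for $x$ in the support of $P$. By Cauchy–Schwarz and (A.1), the first term is at most
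$$\sqrt{\gamma(\gamma+1)}\,\Big(\mathbb E\int|h(z)-f(x)|^2\,d\hat\pi(x,z)\Big)^{1/2}.$$
Almost surely, $\hat\pi$ converges weakly to the unique optimal plan $(\mathrm{Id},T)_\sharp P$ (Villani, 2009, Theorem 5.20). The last display thus has upper limit at most $\sqrt{\gamma(\gamma+1)}\,\epsilon$. Let $\epsilon\to0$.

The statement about $\hat T$ follows from Jensen's inequality, with $p=2$ and $h$ a coordinate function. ∎

**Proof of Theorem 3.4(b).** Choose integers $G_j\ge\max\{G_0,e^{j^3}\}$ and increasing $n_j$ such that $4^{-j}n_j\ge G_j^{13}$ and $m_{n_j}\ge G_j^{13}n_j$. Build the design of Appendix A.2 with these parameters and $s=2^{-j}$. In both arms, dilate it by $2^{-j}/1000$ and translate it by $2^{-j}$ along the second axis, which we call vertical. Let $P$ and $Q$ be the sums of these copies, and let $D_j$ be the image of $D$ in copy $j$.

A vector joining points of different copies has horizontal length at most $1/80$ of its vertical length. Any two pairs coupled by an optimal plan satisfy
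$$(x-x')\cdot(z-z')\ge0.\tag{A.4}$$

Take $n=n_j$ and work in control units. By (A.4), mass cannot cross a horizontal hyperplane between copies in both directions. The crossing mass therefore equals the absolute difference between the two arms on one side. That difference has mean zero and variance at most $2n$. So, with probability $1-O(1/G_j)$, copy $j$ exchanges at most $H/(20N)$ with the other copies. Assume this, together with the event of Step 6 at half tolerance. Each heavy point of copy $j$ then has a partner inside that copy.

No light point of copy $j$ has a partner outside it. To see this, suppose a light control $x$ were coupled to $z$ in a higher copy. Take $x'$ near $o_1$ with a partner $z'$ inside copy $j$. Before dilation, $x-x'$ has vertical component at most $-1/2$ and horizontal length at most $3$. The vector $z-z'$ points almost straight up, which contradicts (A.4). For a lower copy, use $o_{-1}$. For a light treated point, use $b_{N+1}$ and $b_0$ in the same way.

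The restriction of the plan to copy $j$ is optimal for its own marginals, and these form a good configuration. Dilation and translation change neither optimality nor nearest neighbours, and the other copies are too far away to affect the empty sensor. So (A.3) holds for $D_j$ with probability at least $1/5$ when $j$ is large. Put
$$h=\sum_j\frac{j\,\mathbf 1_{D_j}}{Q(D_j)\log G_j}.$$
Then $Qh\le\sum_jj^{-2}<\infty$, while $\Pr\{\hat Qh\ge j/8\}\ge1/5$ at $n=n_j$ for all large $j$. ∎

### A.4 The Risk Bound

Take controls $X_0,\dots,X_n$ and $n$ treated units. Use the cost $c(x,z)=\varphi(x)+\varphi^*(z)-x\cdot z$. It has the same optimal plans as the quadratic cost, and convex duality gives
$$\frac{|z-T(x)|^2}{2\beta}\le c(x,z)\le\frac{|z-T(x)|^2}{2\alpha}.\tag{A.5}$$
Let $\sigma_l$ be the optimal matching with $X_l$ deleted, and let $C_0$ be the total cost of $\sigma_0$. Let $l^*$ index the nearest other control to $X_l$. By Lemma A.2 with $\ell=1$, each index equals $l^*$ for at most $\gamma$ values of $l$.

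**Lemma A.3 (Leave-one-out cost).** Almost surely,
$$\sum_{l=0}^nc(X_{l^*},Z_{\sigma_l(l^*)})\le\gamma\Big\{2C_0+\sum_{l=1}^nc(X_{l^*},Z_{\sigma_0(l)})\Big\}.$$

*Proof.* We first recall the known tree structure. Give each control mass $n$ and each treated unit mass $n+1$. The optimal plan has acyclic support. The support is connected because $n$ and $n+1$ are coprime, so it has $2n$ edges. Each treated unit needs at least two partners, and hence has exactly two. The treated units are thus the edges of a tree on the controls. Matching each $i\ne l$ to the first edge on its path to $l$ uses only pairs from the support. By complementary slackness, this matching is $\sigma_l$.

Root the tree at $0$. For an edge $e$, let $c^+(e)$ and $c^-(e)$ be its costs to its upper and lower endpoints. Then $C_0=\sum_ec^-(e)$. If $l$ is not a descendant of $l^*$, then $\sigma_l(l^*)=\sigma_0(l^*)$. These terms contribute at most $\gamma C_0$.

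Otherwise, let $\Gamma_l$ be the downward path from $l^*$ to $l$. The $l$-th term is $c^+$ of the top edge of $\Gamma_l$. The matching $\sigma_l$ gives every edge of $\Gamma_l$ to its upper endpoint. A competing matching gives the bottom edge, which is $\sigma_0(l)$, to $l^*$, and gives every other edge of the path to its lower endpoint. By optimality,
$$\sum_{e\in\Gamma_l}c^+(e)\le\sum_{e\in\Gamma_l}c^-(e)+c(X_{l^*},Z_{\sigma_0(l)}).\tag{A.6}$$

Go through these paths by increasing depth of the top edge. Select a path if its top edge lies in no path selected earlier. When two downward paths share an edge, the one that starts higher contains the top edge of the other. The selected paths are therefore edge-disjoint, and they cover all top edges.

Summing (A.6) over the selected paths bounds the total of $c^+$ over distinct top edges by $C_0+\sum_{l\ge1}c(X_{l^*},Z_{\sigma_0(l)})$. Each edge is the top edge for at most $\gamma$ values of $l$, and the lemma follows. ∎

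**Proof of Theorem 4.1.** Put $\chi=\beta/\alpha$, $\Delta=\mathbb E\mathsf W_2^2(\mathbb Q_n,Q)$ and $\Delta'=\mathbb E|T(X_0)-T(X_{0^*})|^2$. The points $T(X_i)$ are i.i.d. from $Q$, so
$$\Delta'\le\chi^2\,\mathbb E\min_{i\ge1}|T(X_0)-T(X_i)|^2\le\chi^2\Delta.$$
By (A.5) and the triangle inequality for $\mathsf W_2$, we have $\mathbb EC_0\le2n\Delta/\alpha$. Also by (A.5),
$$c(X_{l^*},Z_{\sigma_0(l)})\le2\chi\,c(X_l,Z_{\sigma_0(l)})+\alpha^{-1}|T(X_l)-T(X_{l^*})|^2.$$
By exchangeability, the risk equals $(n+1)^{-1}\sum_l\mathbb E|Z_{\sigma_l(l^*)}-T(X_l)|^2$. Insert $T(X_{l^*})$ and apply (A.5) and Lemma A.3. The risk is at most
$$2\Delta'+4\beta\gamma\Big\{(2+2\chi)\frac{2\Delta}{\alpha}+\frac{\Delta'}{\alpha}\Big\}\le38\,\gamma\chi^3\Delta.\qquad∎$$

### A.5 The Bias Bound

**Proof of Theorem 4.2.** The upper bound follows from $|B_n|\le\|\hat T-T\|_{L_2(P)}$, Theorem 4.1 and (4.1). In the lower bound, $c$ and $C$ depend only on $d$.

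*Step 1: the control law.* Fix a large constant $A$ and put $t=1/\lfloor(n/A)^{1/d}\rfloor$. Then $A\le nt^d\le2A$ for large $n$. Under $P$ the coordinates are independent, and the last $d-1$ are uniform on $[0,1]$. The first is $t(I+U)$, where $I$ is uniform on $\{0,\dots,1/t-1\}$ and $U$ is drawn independently from the following mixture:

- uniform on $[\frac14,\frac14+A^{-4}]$ with probability $1-A^{-2}-A^{-4}$ (*dense slabs*);
- uniform on $[\frac12,\frac12+A^{-4}]$ with probability $A^{-2}$ (*sparse slabs*);
- uniform on $[0,1]$ with probability $A^{-4}$ (*background*).

The density of $P$ lies between $A^{-4}$ and $A^4$.

*Step 2: nearest neighbours drift.* Let $X\sim P$ be a fresh control. Let $R$ be the length and $\xi$ the first coordinate of $X_{i(X)}-X$. For $1/8\le u\le\sqrt d/t$, a ball of radius $ut$ centred in a dense slab has probability at least $cu^{d-1}t^d$. It is empty with probability at most $\exp(-cAu^{d-1})$. Every point of the cube is within $t$ of a dense slab, so $\mathbb E[R^2\mid X]\le Ct^2$.

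Suppose $X$ comes from a dense slab. If $R\le t/8$, its nearest control is in the same slab or comes from the background. A background control lies that close with probability at most $CA^{-3}$. The conditional mean of $|\xi|$ is thus at most $t(A^{-4}+CA^{-3}+Ce^{-cA})$.

Suppose $X$ comes from a sparse slab. The dense slab to its left is at distance about $t/4$, and every other dense slab is farther than $t/2$. With probability at least $1-e^{-cA}$ we have $R\le t/2$. With probability at least $1-C/A$, no sparse or background control lies within $t/2$. On both events $\xi\le-t/5$. By Cauchy–Schwarz on the complement, the conditional mean of $\xi$ is at most $-t/6$ for large $A$.

The background contributes at most $CA^{-4}t$. Fixing $A$ large enough gives, for some $c_0=c_0(d)>0$,
$$\mathbb E\xi\le-A^{-2}t/6+CA^{-3}t\le-c_0n^{-1/d}.\tag{A.7}$$

*Step 3: the matching does not undo the drift.* For an integer $J$, let $S=\operatorname{diag}(1,J^{-1},\dots,J^{-1})$. Take $T=S^2$, $Q=T_\sharp P$ and $h(z)=z_1$. Then $dQ/dP\le J^{2(d-1)}$. With $\sigma$ the optimal matching,
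$$\mathbb EB_n=\mathbb E\xi+\mathbb E\sum_iw_i(Z_{\sigma(i),1}-X_{i,1}).$$
The matching $\sigma$ also minimizes $\sum_i|SX_i-S^{-1}Z_{\sigma(i)}|^2$, and both transformed samples have law $S_\sharp P$. By Cauchy–Schwarz and (A.1), the second term is at most
$$C\{\mathbb E\mathsf W_2^2(S_\sharp\mathbb P_n,S_\sharp P)\}^{1/2}$$
in absolute value.

The law $S_\sharp P$ is an $A^4$-Lipschitz image of the uniform law on $[0,1]\times[0,1/J]^{d-1}$. This box is a row of $J$ cubes of side $1/J$. Consider $n$ uniform points in it, with counts $n_1,\dots,n_J$ in the cubes. By (4.1), spreading the points uniformly within each cube has conditional expected squared cost at most
$$\frac{C}{nJ^2}\sum_an_a^{1-2/d}\le CJ^{-2+2/d}n^{-2/d}.$$
The resulting law can be moved to the uniform law along the first axis. The displacement is at most the largest error of the empirical distribution function at the cube boundaries, which has mean square at most $J/n$. Thus
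$$\mathbb E\mathsf W_2^2(S_\sharp\mathbb P_n,S_\sharp P)\le CA^8\big(J^{-2+2/d}n^{-2/d}+J/n\big).$$
Fix $J$ large in terms of $d$. Since $d\ge3$, the second term of $\mathbb EB_n$ is at most $c_0n^{-1/d}/2$ in absolute value for all large $n$. With (A.7), this gives $\mathbb EB_n\le-c_0n^{-1/d}/2$. The design lies in $\mathcal M_L$ for $L\ge L_0=\max\{A^4,J^2\}$. ∎
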